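# The Cost of 100% Coverage in Quantile Estimation for Monotone Models, with Application to Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the output of a simulation is monotone in each of $d$ independent inputs, a quantile can be located with probability one from finitely many runs. Jin and Fu do this by generating order $d$ values of each input and running all combinations. We ask how many input values, and how many runs, such a guarantee really needs. First, we show that order $\sqrt d$ values per input suffice if equal strata are replaced by sine-squared strata. Then, for an estimate required to lie between the quantiles of two fixed levels $a<b$, we determine the trade-off between the two costs as $d\to\infty$, over all adaptive and randomized procedures. With $\Delta=\Phi^{-1}(b)-\Phi^{-1}(a)$, the least total number of input values is asymptotic to $2\pi d^{3/2}/\Delta$, and the $d$th root of the least number of runs is asymptotic to $\sqrt{8\pi d/e}/\Delta$. The two minima are incompatible, and an explicit curve joins them. As an application, for each fixed error we find the $d$th root asymptotics of the worst-case complexity of integrating bounded monotone functions.

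## 1 Introduction

A simulation estimate of a quantile, such as Value-at-Risk, normally has a small probability of missing its target. Jin and Fu (2001) observed that monotonicity can remove this probability altogether; see also Jin, Fu and Xiong (2003). Let $Y=h(U_1,\dots,U_d)$, where the $U_j$ are independent and uniform on $(0,1)$. Let $F$ be the c.d.f. of $Y$, and let $\xi_r=\min\{y:F(y)\ge r\}$. Their estimator draws one value from each of $n$ equal strata in every coordinate, evaluates $h$ at all combinations, and returns the sample quantile. For monotone $h$, its error is below $\varepsilon$ with probability one as soon as
$$n>\frac{2d}{c},\qquad c=\min\{F(\xi_r+\varepsilon)-r,\ r-F(\xi_r-\varepsilon)\}>0. \tag{1}$$

This construction separates two costs that usually go together: the number $M=nd$ of **inputs** that are generated, and the number $N=n^d$ of **runs** assembled from them. Which pairs $(M,N)$ permit 100% coverage? In particular, does economy in inputs have to be paid for in runs?

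The closest earlier results concern runs alone, for the integration of non-decreasing functions with values in $[0,1]$. Let $N^{\rm int}(\varepsilon,d)$ be the number of evaluations needed for worst-case error $\varepsilon$. Papageorgiou (1993) found its order for fixed $d$. For fixed $\varepsilon$ and large $d$, the best bounds known to us are
$$2^d(1-2\varepsilon)\le N^{\rm int}(\varepsilon,d)\le (O(d/\varepsilon))^d. \tag{2}$$
The lower bound is due to Hinrichs, Novak and Woźniakowski (2011). The upper bound is Papageorgiou's and, like (1), comes from an equally spaced grid. Kunsch (2019) surveys these bounds and treats $L_1$ approximation. Bousquet (2012) uses monotonicity to bracket failure probabilities, and Gu and Rey (2024) bracket quantiles of Lipschitz models in fixed dimension. A factor $\sqrt d$ related to ours appears in Brightwell's (1992) lower bound on the width of a random $d$-dimensional order.

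To make the question precise, call $h:(0,1)^d\to\mathbb R$ *monotone* if each coordinate has a direction, the same throughout the cube, in which $h$ is non-decreasing. The directions need not be known. Waiting times in a single-server queue are of this form. Fix $0<a<b<1$, let $\Phi$ be the standard normal c.d.f., and put
$$z_p=\Phi^{-1}(p),\qquad \Delta=z_b-z_a.$$
A *procedure* evaluates $h$ at points that may depend on a random seed and on earlier outputs, and then returns a number $\widehat\xi$. It has *full coverage* if
$$P[\xi_a\le\widehat\xi\le\xi_b]=1\quad\text{for every monotone }h.$$
It uses $N$ runs and $M$ inputs if it always evaluates at most $N$ points and always has $n_1+\dots+n_d\le M$, where $n_j$ counts the distinct $j$th coordinates of those points.

Our contributions are the following.

- We change the strata and weights of the Jin–Fu estimator so that (1) becomes $n\ge\pi\sqrt d/c$, in every dimension. With equal strata, order $d$ is necessary.

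- For fixed $a,b$ and $d\to\infty$, we find the whole efficient frontier between inputs and runs. Table 1 summarizes it.

- For fixed $\varepsilon\in(0,\frac12)$, we prove that $N^{\rm int}(\varepsilon,d)^{1/d}\sim\sqrt{2\pi d/e}/z_{1/2+\varepsilon}$. This improves each side of (2) by a factor $d^{d/2}e^{O(d)}$.

| Procedure | $M/d$ | $N^{1/d}$ |
|---|---|---|
| best complete $n\times\dots\times n$ grid | $2\pi$ | $2\pi\approx6.28$ |
| fewest inputs, then fewest runs | $2\pi$ | $4\pi/e\approx4.62$ |
| intermediate, see (4) | $A(\theta)$ | $B(\theta)$ |
| fewest runs | unrestricted | $\sqrt{8\pi/e}\approx3.04$ |

Table 1: Optimal costs of full coverage as $d\to\infty$, in units of $\sqrt d/\Delta$.

Several of our tools are borrowed. Fooling a procedure with unions of orthants is the method of Hinrichs, Novak and Woźniakowski. Our estimate for these unions follows the pattern of the dual lower bound in rate distortion theory (Berger 1971). Our designs are selected by the soft covering argument of Wyner (1975) and Han and Verdú (1993). The sine-squared profile is known as the minimizer of Fisher information on an interval (see Bickel 1981) and as a change of variable in quadrature (Sidi 1993).

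Section 2 collects preliminary facts. Section 3 treats the sine-squared estimator, and Section 4 establishes the trade-off. Section 5 gives the application to integration, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminary Results

Vectors are ordered coordinatewise, and $|E|$ denotes the volume of $E$. A set is called monotone if its indicator is monotone. Such a set has a null boundary, so it is Lebesgue measurable.

### 2.1 What Full Coverage Implies

A randomized procedure may fail on a null set of seeds that depends on $h$. Even so, its runs must certify its answer.

**Lemma 2.1:** Apply a procedure with full coverage to a non-decreasing $h$, and let $V$ be the set of evaluated points. Define
$$E^+=\bigcup_{v\in V:\,h(v)\ge\widehat\xi}\{u:u\ge v\},\qquad E^-=\bigcup_{v\in V:\,h(v)\le\widehat\xi}\{u:u\le v\}.$$
For almost every seed, $|E^+|\ge1-b$ and $|E^-|\ge a$.

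**Proof:** For rational $t$ and a finite union $E$ of upper orthants with rational corners, let $h_{t,E}$ equal $h$ on $E$ and $\min(h,t)$ elsewhere. Define $h^{t,E}$ in the same way with lower orthants and $\max(h,t)$. These functions are non-decreasing, and there are countably many of them. Hence almost every seed gives a correct answer for all of them. Fix such a seed.

Suppose $|E^+|<1-b$. Choose a rational $t<\widehat\xi$ such that no observed output lies in $(t,\widehat\xi)$. Enlarge $E^+$ to a union $E$ with rational corners and $|E|<1-b$. Then $h_{t,E}=h$ on $V$, so the procedure also returns $\widehat\xi$ for $h_{t,E}$. But the $b$-quantile of $h_{t,E}$ is at most $t$, a contradiction.

If $|E^-|<a$, the same construction gives $t>\widehat\xi$ and a function $h^{t,E}$ that agrees with $h$ on $V$ and has $a$-quantile at least $t$. This is again a contradiction. □

### 2.2 A Family of Densities

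The hardest models will be sums of independent variables with the following densities. For $\theta\ge0$, define $s=s(x)\ge0$ and a probability density $\rho$ on $\mathbb R$ by
$$s\cosh s-\sinh s=\theta e^{x^2/2},\qquad \rho(x)=\frac1C\,e^{-x^2/2}\,\frac{\sinh s}{s}, \tag{3}$$
where $C$ is the normalizing constant. Let $X$ have density $\rho$. It is symmetric, and we denote its variance by $\sigma^2$. Put
$$A=\sigma\int_{-\infty}^\infty\frac{dx}{s(x)},\qquad B=2\sigma Ce^{-\sigma^2/2},\qquad \mu=\frac\theta C,\qquad\lambda=\frac\mu\sigma. \tag{4}$$
All of these are functions of $\theta$. For $\theta=0$ we have $s=0$ and $\rho$ is standard normal, so $A=\infty$ and $B=\sqrt{8\pi/e}$.

Write $\ell(s)=\log(\sinh s/s)$ and $s_0=s(0)$. The derivative $\ell'(s)=\coth s-1/s$ increases from 0 to 1. Inside an expectation, $s$ and $\rho$ are evaluated at $X$.

**Lemma 2.2:** For $\theta>0$, the quantities in (4) are finite, and
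$$\rho\,s^2\ell'(s)=\mu,\qquad s_0+\ell'(s_0)x^2/2\le s\le s_0+x^2/2, \tag{5}$$
$$\frac{d}{dx}(\rho\,s\coth s)=-x\rho,\qquad E[s\coth s]=\sigma^2,\qquad E[\ell(s)-\log\rho]=\log C+\frac{\sigma^2}2. \tag{6}$$
The function $A$ is continuous on $(0,\infty)$. As $\theta\to0$, $(A,B)\to(\infty,\sqrt{8\pi/e})$. As $\theta\to\infty$, $(A,B)\to(2\pi,4\pi/e)$ and $\lambda\to\infty$.

**Proof:** See Appendix.

### 2.3 An Auxiliary Result from Hypothesis Testing

The next statement is the asymptotic Neyman–Pearson bound for a location family (Lehmann and Romano 2005, Sections 12.2 and 13.3).

**Lemma 2.3:** Let $f$ be an absolutely continuous density on $\mathbb R$ with finite Fisher information $\int_{f>0}(f')^2/f=\sigma^2$, and fix $\zeta>0$. Let $P_d$ be the law of $d$ independent draws from $f$, and $Q_d$ their law after adding $\zeta/(\sigma\sqrt d)$ to each. Then, uniformly over measurable $E\subset\mathbb R^d$,
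$$Q_d(E)\le\Phi(z_{P_d(E)}+\zeta)+o(1)\quad\text{as }d\to\infty.$$

## 3 A Product Estimator with Unequal Strata

Divide $(0,1)$ into consecutive strata of lengths
$$p_k=\frac2{n+1}\sin^2\frac{k\pi}{n+1},\qquad k=1,\dots,n.$$
For each coordinate $j$, choose any point $u_{jk}$ in stratum $k$, and set
$$\widehat F(y)=\sum_{k_1,\dots,k_d=1}^n p_{k_1}\cdots p_{k_d}\,I\big(h(u_{1k_1},\dots,u_{dk_d})\le y\big).$$
If the points are independent and uniform in their strata, then $\widehat F(y)$ is unbiased.

**Theorem 3.1:** For all $n$ and $d$, every monotone $h$, every choice of points and every $y$,
$$\Big|\arcsin\sqrt{\widehat F(y)}-\arcsin\sqrt{F(y)}\Big|\le\frac{\pi\sqrt d}{n+1}. \tag{7}$$
In particular, with $c$ as in (1), $|\widehat F^{-1}(r)-\xi_r|\le\varepsilon$ whenever $n\ge\pi\sqrt d/c$.

**Proof:** The strata are symmetric, so after reflecting some coordinates we may assume that $h$ is non-decreasing. Put $\psi=\pi/(n+1)$. We may assume $\sqrt d\,\psi<\pi/2$, since (7) is trivial otherwise. The identity $\sin((k-1)\psi)+\sin((k+1)\psi)=2\cos\psi\,\sin(k\psi)$ gives
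$$\sum_{k=1}^{n-1}\sqrt{p_kp_{k+1}}=\cos\psi.$$

Let $K$ be the vector of stratum indices of $U$, and let $D$ be the set of index vectors whose output is at most $y$. Put $p=P[K\in D]=\widehat F(y)$ and $p'=P[K+\mathbf 1\in D]$. Monotonicity gives $p'\le F(y)$. By Cauchy–Schwarz on $D$ and on its complement,
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\ge\sum_{k\in\mathbb Z^d}\sqrt{P[K=k]\,P[K+\mathbf 1=k]}=\cos^d\psi\ge\cos(\sqrt d\,\psi).$$
The last step holds because $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$. The left side equals $\cos(\arcsin\sqrt p-\arcsin\sqrt{p'})$, which proves one half of (7). For the other half, use $K-\mathbf 1$ and the index vectors whose output exceeds $y$.

Finally, $\arcsin\sqrt t$ has derivative at least 1. So $n\ge\pi\sqrt d/c$ gives $|\widehat F-F|<c$, and hence $\widehat F(\xi_r-\varepsilon)<r<\widehat F(\xi_r+\varepsilon)$. □

**Example:** For $r=0.99$, $c=0.005$ and $d=100$, condition (1) asks for more than 40,000 values per coordinate. By (7), 1,400 suffice.

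**Remark:** The change of strata is essential. Let $h(u)=I(\min_ju_j>\eta)$ with $0<\eta<a/d$, so that $\xi_a=\xi_b=1$. With equal strata, there is a positive probability that every coordinate has a sampled value below $\eta$. A fraction at least $1-(1-1/n)^d$ of the outputs is then zero. Hence the original estimator of level $r$ lacks full coverage whenever $n\le d/\log(1/(1-r))$.

## 4 The Trade-off Between Inputs and Runs

For a procedure in dimension $d$, define the normalized costs
$$\alpha_d=\frac{\Delta M}{d^{3/2}},\qquad\gamma_d=\frac{\Delta N^{1/d}}{\sqrt d}.$$
Our main result says that every point $(A,B)$ is attainable and none can be improved.

**Theorem 4.1:** Fix $0<a<b<1$ and $\theta>0$.

(i) For every $\eta>0$ and all large $d$, there is a list of $N$ points with $\gamma_d\le B+\eta$ and with at most $(A+\eta)\sqrt d/\Delta$ values in each coordinate, such that the following holds. For every monotone $h$, the ordinary sample quantile of the $N$ outputs at level $r^*=\Phi((z_a+z_b)/2)$ lies in $[\xi_a,\xi_b]$.

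(ii) Every sequence of procedures with full coverage satisfies
$$\liminf_{d\to\infty}\,(\log\gamma_d+\lambda\alpha_d)\ge\log B+\lambda A\qquad\text{and}\qquad\liminf_{d\to\infty}\gamma_d\ge\sqrt{8\pi/e}. \tag{8}$$

The proof of (ii) uses only non-decreasing models. Thus adaptivity, randomization and knowledge of the directions do not change the frontier.

Two lemmas are needed. The first provides the designs.

**Lemma 4.1:** Fix $\theta,\zeta,\eta>0$. For all large $d$, there is a list of $N$ points in $(0,1)^d$ with at most $n$ values in each coordinate, where
$$n\le\frac{(A+\eta)\sqrt d}{2\zeta},\qquad N^{1/d}\le\frac{(B+\eta)\sqrt d}{2\zeta},$$
such that the fraction $\widehat\nu(E)$ of the points lying in any monotone set $E$ satisfies
$$\Phi(z_{|E|}-\zeta)-\eta\le\widehat\nu(E)\le\Phi(z_{|E|}+\zeta)+\eta. \tag{9}$$

**Proof:** See Appendix.

The second lemma says that a typical point is far from all evaluated points that are comparable with it. Write $\Sigma(x)=x_1+\dots+x_d$. For a finite set $V\subset\mathbb R^d$, define
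$$G_+(x)=\min_{v\in V,\ v\le x}\Sigma(x-v),\qquad G_-(x)=\min_{v\in V,\ v\ge x}\Sigma(v-x),$$
with $\min\emptyset=\infty$. Let $\mathbf X=(X_1,\dots,X_d)$ have independent coordinates with density $\rho$.

**Lemma 4.2:** Fix $\theta\ge0$ and $\zeta,\eta>0$. For all large $d$, the following holds for all $N,M\ge1$ and every $V$ with at most $N$ points and $M$ inputs. There are numbers $\delta_+,\delta_-$ such that $P[G_\pm(\mathbf X)<\delta_\pm]\le\eta$ and
$$\frac{\sigma(\delta_++\delta_-)}{2\zeta\sqrt d}\ge\sigma^2+\log\frac{B\sqrt d}{2\zeta N^{1/d}}+\lambda\Big(A-\frac{2\zeta M}{d^{3/2}}\Big)-\eta. \tag{10}$$
When $\theta=0$, the term containing $\lambda$ is omitted, and one can take $\delta_+=\delta_-$.

**Proof:** See Appendix.

**Proof of Theorem 4.1:** (i) Apply Lemma 4.1 with $\zeta$ slightly below $\Delta/2$ and with a sufficiently small error term. The monotone sets $\{h<\xi_a\}$ and $\{h>\xi_b\}$ have volumes at most $a$ and $1-b$. By (9), they contain fractions of the list smaller than $\Phi(z_a+\Delta/2)=r^*$ and $\Phi(-z_b+\Delta/2)=1-r^*$, respectively. The sample quantile therefore lies in $[\xi_a,\xi_b]$.

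(ii) Identify $\mathbb R$ with $(0,1)$ through the c.d.f. of $\rho$, and apply the procedure to the model $h=\Sigma$. Fix a seed for which the conclusion of Lemma 2.1 holds. Apply Lemma 4.2 to the resulting set $V$, with $\zeta=\Delta/2$ and small $\eta$.

On $E^+$ we have $\Sigma\ge\widehat\xi+G_+$, and on $E^-$ we have $\Sigma\le\widehat\xi-G_-$. Consequently,
$$P[\Sigma(\mathbf X)\ge\widehat\xi+\delta_+]\ge1-b-\eta,\qquad P[\Sigma(\mathbf X)\le\widehat\xi-\delta_-]\ge a-\eta.$$
For large $d$, the central limit theorem gives
$$\widehat\xi+\delta_+\le\sigma\sqrt d\,z_{b+2\eta},\qquad\widehat\xi-\delta_-\ge\sigma\sqrt d\,z_{a-2\eta}.$$
Subtracting and using (10), we obtain
$$\sigma^2\,\frac{z_{b+2\eta}-z_{a-2\eta}}\Delta\ge\sigma^2+\log\frac B{\gamma_d}+\lambda(A-\alpha_d)-\eta.$$
Letting $d\to\infty$ and then $\eta\to0$ proves the first inequality in (8). The same argument with $\theta=0$ proves the second. □

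**Corollary 4.1:** Fix $0<a<b<1$. The following hold for procedures with full coverage as $d\to\infty$.

(a) The least possible $N$ satisfies $N^{1/d}\sim\sqrt{8\pi d/e}/\Delta$.

(b) The least possible $M$ satisfies $M\sim2\pi d^{3/2}/\Delta$. The least $n$ for which an $n\times\dots\times n$ grid suffices satisfies $n\sim2\pi\sqrt d/\Delta$.

(c) Every $\alpha>2\pi$ equals $A(\theta)$ for some $\theta>0$. Subject to $\limsup\alpha_d\le\alpha$, the least possible value of $\limsup\gamma_d$ is $B(\theta)$. For $\alpha=2\pi$, it is $4\pi/e$.

**Proof:** All the upper bounds, and the existence of $\theta$ in (c), follow from Theorem 4.1(i) and Lemma 2.2. Here we let $\eta\to0$ slowly with $d$ and, for the endpoints, also let $\theta\to0$ or $\theta\to\infty$ slowly. The lower bounds in (a), and in (c) for $\alpha>2\pi$, follow directly from (8).

For (b), suppose that $\alpha_d\le\alpha<2\pi$ along a subsequence. There are at most $\prod_jn_j\le(M/d)^d$ distinct runs, so we may assume $\gamma_d\le\alpha$. Then (8) gives $\log\alpha\ge\log B+\lambda(A-\alpha)$ for every $\theta>0$. By Lemma 2.2, this fails for large $\theta$.

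It follows that $A(\theta)\ge2\pi$ for every $\theta>0$. If $\limsup\alpha_d\le2\pi$, then (8) therefore gives $\liminf\gamma_d\ge B(\theta)$. Letting $\theta\to\infty$ completes (c). □

**Remark:** The hardest model changes along the frontier. When only runs are counted, it is a sum of normal variables. As inputs become scarce, the rescaled density $\rho$ tends to $\frac2\pi(1+y^2)^{-2}$, a scaled Student density with three degrees of freedom.

## 5 Application: Integration of Monotone Functions

Consider deterministic, possibly adaptive, algorithms for non-decreasing functions $g:[0,1]^d\to[0,1]$. As before, $N^{\rm int}(\varepsilon,d)$ is the least number of evaluations that determines $\int g$ within $\varepsilon$ for every such $g$. Let $N^{\rm app}(\varepsilon,d)$ be the corresponding number for approximating $g$ in $L_1$.

**Theorem 5.1:** For fixed $\varepsilon\in(0,\frac12)$,
$$\lim_{d\to\infty}\frac{N^{\rm int}(\varepsilon,d)^{1/d}}{\sqrt d}=\lim_{d\to\infty}\frac{N^{\rm app}(\varepsilon,d)^{1/d}}{\sqrt d}=\frac{\sqrt{2\pi/e}}{\Phi^{-1}(\frac12+\varepsilon)}.$$

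**Proof:** Since $N^{\rm int}\le N^{\rm app}$, it suffices to bound the first from below and the second from above.

*Lower bound.* Let $g(u)=I(\sum_j\Phi^{-1}(u_j)\ge0)$ in the open cube. On the boundary, let $g=0$ if some coordinate is zero, and $g=1$ otherwise. Run an algorithm with error $\varepsilon$ on $g$. Let $E^+$ be the union of the upper orthants at evaluated points with value 1, and $E^-$ the union of the lower orthants at those with value 0. Boundary points contribute no volume to these sets. The algorithm cannot distinguish $I_{E^+}$ from $1-I_{E^-}$, so
$$|E^+|+|E^-|\ge1-2\varepsilon.$$

Take $\zeta>z_{1/2+\varepsilon}$, and suppose that $N^{1/d}\le\sqrt{2\pi d/e}/\zeta$. Lemma 4.2 with $\theta=0$ gives $\delta_\pm\ge(1-\eta)\zeta\sqrt d$ for large $d$. In normal coordinates, $\Sigma\ge G_+$ on $E^+$ and $\Sigma\le-G_-$ on $E^-$. Hence
$$|E^\pm|\le\Phi(-(1-\eta)\zeta)+\eta.$$
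For small $\eta$ this is less than $\frac12-\varepsilon$, a contradiction.

*Upper bound.* Take $0<\zeta<z_{1/2+\varepsilon}$, and evaluate $g$ on the list from Lemma 4.1. Let $g_-$ and $g_+$ be the smallest and largest non-decreasing $[0,1]$-valued functions with the observed values. For each $y$, the sets $\{g_->y\}$ and $\{g_+>y\}$ contain the same points of the list. By (9), their volumes $v_-$ and $v_+$ satisfy
$$\Phi(z_{v_+}-\zeta)\le\Phi(z_{v_-}+\zeta)+2\eta.$$
For $\eta=0$, this inequality implies $v_+-v_-\le2\Phi(\zeta)-1<2\varepsilon$. By compactness of $[0,1]^2$, it implies $v_+-v_-\le2\varepsilon$ when $\eta$ is small enough. Integration over $y\in[0,1]$ shows that $(g_++g_-)/2$ is within $\varepsilon$ of $g$ in $L_1$. Finally, let $\eta\to0$, $\theta\to0$ and $\zeta\to z_{1/2+\varepsilon}$. □

## 6 Conclusions

For monotone models and a fixed tolerance, 100% coverage needs order $\sqrt d$ values per coordinate, and sine-squared strata attain that order. In high dimension, running all combinations is wasteful. With asymptotically the same number of inputs, a fraction $(2/e+o(1))^d$ of the runs of the best complete grid suffices. Unlimited inputs save a further factor $(\sqrt{2\pi/e}+o(1))^d$ in runs, and no more.

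Certainty thus costs $d^{d/2}e^{O(d)}$ runs, whereas independent sampling reaches any fixed coverage below one at a cost free of $d$. Our sharp constants concern fixed tolerances and $d\to\infty$, and the designs attaining them are obtained by random selection. Explicit constructions, and sharp constants in fixed dimension, are not addressed here.

## 7 Appendix

**Proof of Lemma 2.2:** The first identity in (5) and the last in (6) are restatements of (3). The logarithmic derivative of $s\cosh s-\sinh s$ is $1/\ell'(s)$, so $s'(x)=x\ell'(s)$. This gives the bounds in (5). Hence $\rho$ is of order $x^{-4}$ at infinity, and $C$, $\sigma$ and $A$ are finite.

Differentiating $\rho s\coth s=C^{-1}e^{-x^2/2}\cosh s$ gives $-x\rho$. Since $\rho s\coth s=O(x^{-2})$, integration by parts yields $\sigma^2=E[s\coth s]$.

For each $x$, $s(x)$ is continuous and increasing in $\theta$, and it tends to 0 as $\theta\to0$. Dominated and monotone convergence give the continuity of $A$ and the limits at $\theta=0$.

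Now let $\theta\to\infty$. Then $s_0\to\infty$, and $\ell'(s)\to1$ uniformly in $x$. Substituting $x=\sqrt{2s_0}\,y$ in (5) gives
$$1+\ell'(s_0)y^2\le s/s_0\le1+y^2.$$
Thus the density of $X/\sqrt{2s_0}$ converges to $\frac2\pi(1+y^2)^{-2}$ and is dominated by a multiple of this limit. By dominated convergence,
$$\frac1\mu\sim\frac\pi2\,\frac{\sqrt{2s_0}}{s_0^2},\qquad\sigma^2\sim2s_0,\qquad\int\frac{dx}s\sim\frac{\pi\sqrt{2s_0}}{s_0}.$$
Therefore $A\to2\pi$ and $\lambda\sim s_0/\pi$. Finally, $\ell(s)-s\coth s=-\log(2s)+o(1)$ uniformly in $x$, so (5) and (6) give
$$\begin{aligned}\log B&=\log(2\sigma)+E[\ell(s)-s\coth s-\log\rho]=E\log(s/\lambda)+o(1)\\&\to\log\pi+\frac2\pi\int_{-\infty}^{\infty}\frac{\log(1+y^2)}{(1+y^2)^2}\,dy=\log\pi+\log4-1.\qquad\square\end{aligned}$$

**Proof of Lemma 4.1:** Put $\beta=\sigma\sqrt d/\zeta$ and $\omega=1/\beta$. We construct points that can be moved upward at random so that their average law is close to the input law shifted by $\omega$.

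*Step 1: A change of coordinate.* The map
$$t(x)=\int_0^x\frac{\tanh s(v)}{s(v)}\,dv$$
is an odd increasing bijection from $\mathbb R$ onto a bounded interval $(-L,L)$. The variable $T=t(X)$ has the even density $f=\rho s\coth s$, regarded as a function of $t$. By (6), $df/dt=-xf$. Extended by zero, $f$ is therefore bounded and absolutely continuous, with Fisher information $\sigma^2$.

Let $\Psi$ be the c.d.f. of $f$, and identify $(-L,L)$ with $(0,1)$ through $\Psi$. The function $\tau=\tanh s$ extends continuously to $[-L,L]$, takes values in $[\tanh s_0,1]$, and satisfies $\int dt/\tau=A/\sigma$.

*Step 2: The inputs.* Let $n=\lceil A\sqrt d/(2\zeta)\rceil$. Choose $-L=c_0<\dots<c_n=L$ so that $\int dt/\tau$ is the same over each interval, and let $t_k$ be the midpoint of the $k$th interval. Then
$$c_k-c_{k-1}\le2\omega,\qquad c_k-c_{k-1}=2\omega\tau(t_k)(1+o(1))\quad\text{uniformly in }k.$$
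Let $\nu$ put mass $\nu_k=\Psi(c_k)-\Psi(c_{k-1})$ at $t_k$. This law is symmetric.

*Step 3: An upward move.* Let $Q$ be the law of $T+\omega$, and put $t_{n+1}=L+\omega$. The cells $J_l=[t_l,t_{l+1})$, $1\le l\le n$, carry all the mass of $Q$. Define
$$\phi_l=\Psi(c_l)-\Psi(t_l-\omega)>0,\qquad q_l=Q(J_l)/\phi_l.$$
Since $t_{l+1}-\omega\le c_l$, with equality for $l=n$, we have $q_l\le1$ and $q_n=1$.

Starting from $t_k$, visit the cells $J_k,J_{k+1},\dots$ in turn, and on reaching $J_l$ stop there with probability $q_l$. Then draw a point from $Q$ conditioned on the final cell. Call the law of this point $W(\cdot\mid t_k)$. It is supported on $[t_k,\infty)$.

We have $\phi_1=\nu_1$ and $\phi_{l+1}=(1-q_l)\phi_l+\nu_{l+1}$. So if the starting point has law $\nu$, the cell $J_l$ is visited with probability $\phi_l$, and the final point has law exactly $Q$.

*Step 4: The likelihood ratio of the move.* Start from law $\nu$. If the move goes from $t_k$ to $J_l$, the logarithm of $dW(\cdot\mid t_k)/dQ$ at the final point is
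$$\iota=\log\beta+I_1-I_2,\qquad I_1=-\log(\beta\phi_l),\qquad I_2=-\sum_{k\le j<l}\log(1-q_j).$$
Both $I_1$ and $I_2$ are bounded below, since $\beta\phi_l\le2\max f$ and $I_2\ge0$. For $u>0$, the inequality $Q(J_l)\le\phi_l$ gives $P[I_1>u]\le(n/\beta)e^{-u}$. Also $P[I_2>u]\le e^{-u}$, because $\prod_{k\le j<l}(1-q_j)$ is the probability of reaching $J_l$ from $t_k$. Hence the variance of $\iota$ is bounded in $d$.

With $0\log0=0$, the mean is given by
$$E\iota-\log\beta=\sum_l\phi_l\big[-q_l\log(\beta\phi_l)+(1-q_l)\log(1-q_l)\big].$$
As $t_l\to t\in(-L,L)$, we have $\beta\phi_l\to(1+\tau)f$ and $q_l\to2\tau/(1+\tau)=1-e^{-2s}$. The $l$th summand divided by $c_l-c_{l-1}$ is uniformly bounded. Bounded convergence therefore gives
$$E\iota-\log\beta\to E\big[-\log((1+\tau)f)-s(\coth s-1)\big]=\log C-\sigma^2/2.$$
The last equality uses $(1+\tau)f=C^{-1}e^{s-x^2/2}$ and (6). Thus $e^{E\iota}\sim B\sqrt d/(2\zeta)$.

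Set
$$\Gamma=\Big(\frac{(B+\eta/2)\sqrt d}{2\zeta}\Big)^d,\qquad N=\Big\lfloor\Big(\frac{(B+\eta)\sqrt d}{2\zeta}\Big)^d\Big\rfloor.$$
Then $\Gamma/N\to0$. For independent copies $\iota_1,\dots,\iota_d$ of $\iota$, Chebyshev's inequality gives $P[\sum_j\iota_j>\log\Gamma]\to0$.

*Step 5: Selecting the runs.* Draw $V_1,\dots,V_N$ independently from $\nu^d$. Let $D_v$ be the density of $\bigotimes_jW(\cdot\mid v_j)$ with respect to $Q^d$, and put
$$\bar D=\frac1N\sum_{i=1}^ND_{V_i},\qquad Z=\int|\bar D-1|\,dQ^d.$$
By Step 3, $E\bar D=1$ almost everywhere with respect to $Q^d$. Split each $D_{V_i}$ into the part where it is at most $\Gamma$ and the remainder. The average of the first parts has pointwise variance at most $\Gamma/N$. Each remainder has expected integral $P[\sum_j\iota_j>\log\Gamma]$. Hence
$$EZ\le\sqrt{\Gamma/N}+2P\Big[\sum_j\iota_j>\log\Gamma\Big]\to0.$$

Changing one $V_i$ changes $Z$ by at most $2/N$. The bounded differences inequality (McDiarmid 1989) gives $P[Z>EZ+u]\le e^{-Nu^2/2}$, which is $o(2^{-d})$ for fixed $u>0$. Reflecting any set of coordinates preserves the law of the list. So, for large $d$, some list has $Z\le\eta/2$ for all $2^d$ of its reflections. Fix such a list.

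Let $E$ be a monotone set. After a reflection, we may assume that it is increasing. Extend it to its upward closure in $\mathbb R^d$, which does not change its intersection with $(-L,L)^d$. An upward move cannot leave $E$, so
$$\widehat\nu(E)\le\int_E\bar D\,dQ^d\le Q^d(E)+\eta/2.$$
Lemma 2.3 now gives the upper bound in (9). The lower bound follows by taking complements. □

**Proof of Lemma 4.2:** Put $\beta=\sigma\sqrt d/\zeta$. Let $K,R>0$ be constants, to be chosen independently of $d$ and $V$. In coordinate $j$, take as nodes the $n_j$ values occurring in $V$ together with all integer multiples of $2K/\beta$. They cut $\mathbb R$ into cells. Let $m_j(x)$ be the midpoint and $2w_j(x)/\beta$ the length of the cell containing $x$, so that $0<w_j\le K$. Define
$$L_j^\pm(x)=\log\beta-\log\rho(x)+\ell(w_j(x))\pm\beta(x-m_j(x)).$$

For a cell $[y,y']$ with parameters $m,w$ and a node $v\le y$,
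$$\int_y^{y'}e^{L_j^+(x)-\beta(x-v)}\rho(x)\,dx=2e^{-\beta(m-v)}\sinh w=e^{-\beta(y-v)}-e^{-\beta(y'-v)}.$$
These integrals telescope to 1 over the cells to the right of $v$. The same holds on the left with $L_j^-$. Multiplying over the coordinates and summing over the points of $V$, we obtain
$$E\exp\Big(\sum_jL_j^\pm(X_j)-\beta G_\pm(\mathbf X)\Big)\le N.$$
By Markov's inequality, each of the two bounds
$$\beta G_\pm(\mathbf X)\ge\sum_jL_j^\pm(X_j)-\log N-\log d$$
holds with probability at least $1-1/d$.

The terms $-\log\rho(X_j)$ are i.i.d. and integrable. The remaining random parts of the $L_j^\pm(X_j)$ are independent and bounded by $2K$ in absolute value. Hence $d^{-1}\sum_j(L_j^\pm(X_j)-EL_j^\pm(X_j))\to0$ in probability, uniformly in $V$. For large $d$, the numbers defined by
$$\beta\delta_\pm=\sum_jEL_j^\pm(X_j)-\log N-\eta d/2$$
therefore satisfy $P[G_\pm(\mathbf X)<\delta_\pm]\le\eta$. In their sum the midpoint terms cancel:
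$$\frac{\beta(\delta_++\delta_-)}{2d}=\log\beta-E\log\rho+\frac1d\sum_jE\ell(w_j(X_j))-\frac{\log N}d-\frac\eta2. \tag{11}$$

Suppose $\theta>0$. For all $x$ and all $w>0$,
$$\rho(x)\ell(w)+\frac\mu w\ge\rho(x)\ell(s(x))+\frac\mu{s(x)}. \tag{12}$$
Indeed, the derivative of the left side in $w$ is $(\rho w^2\ell'(w)-\mu)/w^2$. By (5), it is negative for $w<s(x)$ and positive for $w>s(x)$.

At most $n_j+\beta R/K+2$ cells meet $(-R,R)$, and $\int dx/w_j=2/\beta$ over each cell. Integrating (12) over $(-R,R)$ with $w=w_j(x)$, and using $\ell\ge0$ elsewhere, gives
$$E\ell(w_j(X_j))\ge\int_{-R}^R\Big(\rho\,\ell(s)+\frac\mu s\Big)dx-\frac{2\mu n_j}\beta-\frac{2\mu R}K-\frac{4\mu}\beta.$$
Choose first $R$ and then $K$ large. For large $d$, the right side is then at least $E\ell(s)+\lambda A-2\mu n_j/\beta-\eta/2$. Substitute this in (11). By (4) and (6),
$$\log\beta+E[\ell(s)-\log\rho]=\sigma^2+\log\frac{B\sqrt d}{2\zeta},\qquad\frac{2\mu M}{\beta d}=\lambda\,\frac{2\zeta M}{d^{3/2}},$$
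and (10) follows.

If $\theta=0$, take $K=\eta/2$. Then $EL_j^\pm(X_j)\ge\log(\beta\sqrt{2\pi e})-\eta/2$. We may therefore decrease both $\delta_\pm$ to the common value given by
$$\beta\delta_\pm=d\log(\beta\sqrt{2\pi e})-\log N-\eta d,$$
and this value satisfies (10). □
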